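# Sharp Hölder rates for solution sets in convex programs with several probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with several joint probabilistic constraints, continuous $r$-concave distributions and a nonempty bounded solution set. The distributions are perturbed arbitrarily in the Kolmogorov distance. Let $k$ constraints be active at all solutions. We assume local strong convexity for their distribution functions raised to the power $r$, and a Hölder rate $1/\kappa$ for certain programs with right-hand side parameters. We also assume either a Slater point or a Hölder condition on feasible sets which is void for $k\le1$. Solution sets are then Hausdorff Hölder continuous with rate $(2\kappa)^{-k}$ among the perturbations that retain a feasible point near the solution set. This rate is optimal for all $k,\kappa\ge1$. For a single constraint, the result removes the Slater condition from a theorem of Henrion and Römisch. Secondly, we treat linear-quadratic models with a Slater point, $k\ge1$ and locally $\mathcal C^{1,1}$ distribution functions. Each such model has an exact rate, and the rates that occur are precisely $1$, $1/2$ and $2^{-q}(1-\frac1{2N})$ with integers $q,N\ge1$.

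**Key words.** probabilistic constraints – Hölder stability – Kolmogorov distance – degenerate convex programs

## 1. Introduction

A model with several groups of random inequalities, each having its own reliability requirement, takes the form

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mathbb P(\xi_j\le h_j(x))\ge p_j\ \ (j=1,\dots,n)\}.$$

The data are $g:\mathbb R^m\to\mathbb R$, $X\subseteq\mathbb R^m$, $h_j:\mathbb R^m\to\mathbb R^{s_j}$, levels $p_j\in(0,1)$, and random vectors $\xi_j$ with laws $\mu_j$ and distribution functions $F_j=F_{\mu_j}$. We impose the following basic convexity assumptions:

> **(BCA)** $g$ is convex, $X$ is closed and convex, the $h_j$ have concave components, the $\mu_j$ are $r$-concave for some $r<0$, and the $F_j$ are continuous.

Here $r$-concavity means that $\mu_j^r$ is a convex set function [3]. It implies that $F_j^r$ is convex.

If $\mu=(\mu_1,\dots,\mu_n)$ is replaced by an estimate $\nu=(\nu_1,\dots,\nu_n)$, one solves

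$$(P_\nu)\qquad \min\{g(x)\mid x\in X,\ F_{\nu_j}(h_j(x))\ge p_j\ \ (j=1,\dots,n)\}.$$

The $\nu_j$ are arbitrary Borel probability measures, so $(P_\nu)$ need not be convex. We denote its solution set by $\Psi(\nu)$ and its optimal value by $\varphi(\nu)$. Sets are compared in the Hausdorff distance $d_H$, and measures in the Kolmogorov distance

$$d_K(\mu,\nu)=\max_j\,\sup_z|F_{\mu_j}(z)-F_{\nu_j}(z)|.$$

Lipschitz estimates for optimal values and upper semicontinuity of localized solution sets are available for several constraints [13, 7]. For one constraint, Henrion and Römisch derived Hölder rates for localized solution sets in [7, 8]. Their result [9, Th. 2], which is closest to ours, gives the rate $1/(2\kappa)$ for $\Psi$ itself. It needs no strict complementarity. It does need a bounded solution set, a Slater point, strong convexity of $F_1^r$, and the rate $1/\kappa$ for a program with right-hand side parameter. Sharpness is shown there for $\kappa=1$.

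In the first part of this paper we strengthen that theorem. Under pointwise versions of its strong convexity and Hölder assumptions, we obtain the rate $(2\kappa)^{-k}$ for any number of constraints, where $k$ counts those that are active at all solutions. The rate is optimal for every $k$ and $\kappa$. The Slater condition may be replaced by a Hölder condition on feasible sets, provided that $(P_\nu)$ remains feasible near $\Psi(\mu)$. This Hölder condition holds automatically for one constraint and for polyhedral constraint data.

The second part concerns linear-quadratic models with a Slater point, $k\ge1$ and smooth, locally strongly convex $F_j^r$. We prove that the worst-case error of each such model is of exact order $d_K^{\alpha}$, and we find all possible values of $\alpha$. Besides the powers of $1/2$, they include $3/8$, $5/12$ and $7/16$. They do not include $1/3$ or $2/5$.

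Repeated halving of an exponent is familiar from facial reduction [4] and from the error bounds of Wang and Pang [16] and Sturm [14]; see [17] for recent tight bounds for convex polynomial systems. Our induction follows this pattern. Those results give one-sided estimates for a fixed convex system, whereas we need two-sided estimates for the minimizers of nonconvex perturbations. For this we extend a midpoint argument from the proof of [9, Prop. 12]. In the second part we use contaminated distributions (cf. [5]) and the classical description of Łojasiewicz exponents by arcs [2]. The decisive step there is a rounding of the exponents in the Puiseux expansion of a primal-dual arc.

## 2. Hölder Stability

We state the main result here and prove it in the appendix. Put

$$b_j:=F_j^r-p_j^r,\qquad f_j:=b_j\circ h_j\qquad(0^r=\infty).$$

The $b_j$ are convex and nonincreasing, the $f_j$ are convex, and the constraints of $(P)$ read $f_j(x)\le0$. Since $t\mapsto t^r$ is Lipschitz near $p_j$, there is $c_0>0$ such that for small $\varepsilon>0$ and $d_K(\mu,\nu)\le\varepsilon$,

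$$f_j(x)\le-c_0\varepsilon\ \Longrightarrow\ F_{\nu_j}(h_j(x))\ge p_j\ \Longrightarrow\ f_j(x)\le c_0\varepsilon. \tag{1}$$

Let $\Psi(\mu)$ be nonempty and bounded, and set

$$I:=\{j\mid f_j(x)=0\ \ \forall x\in\Psi(\mu)\},\qquad k:=|I|.$$

Fix $x^*$ in the relative interior of $\Psi(\mu)$ and put $y_j^*:=h_j(x^*)$. By convexity, $f_j(x^*)<0$ for $j\notin I$. A subscript $J$ collects the blocks with $j\in J$.

Let $V\supseteq\Psi(\mu)$ be open, bounded and convex, and let $X_V:=X\cap\operatorname{cl}V$. For $J\subseteq I$ define

$$M_J(y):=\{x\in X_V\mid h_J(x)\ge y\},\qquad \sigma_J(y):=\operatorname{argmin}\{g(x)\mid x\in M_J(y)\}.$$

We call $\sigma_J$ *Hölder at $y_J^*$ with rate $1/\kappa$* if there is $L$ such that

$$d_H(\sigma_J(y),\sigma_J(y_J^*))\le L\|y-y_J^*\|^{1/\kappa}$$

for all $y$ near $y_J^*$ with $M_J(y)\ne\emptyset$. The same terminology applies to $M_J$.

**Theorem 1.** *Assume (BCA) and the following conditions, for some $\kappa\ge1$:*

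1. *$\Psi(\mu)$ is nonempty and bounded.*
2. *For each $j\in I$, $F_j^r$ is finite and strongly convex on a ball around $y_j^*$.*
3. *For each nonempty $J\subseteq I$, $\sigma_J$ is Hölder at $y_J^*$ with rate $1/\kappa$.*
4. *At least one of the following holds:*
   - *(a) Some $\hat x\in X$ satisfies $F_j(h_j(\hat x))>p_j$ for all $j$.*
   - *(b) For each nonempty proper subset $J$ of $I$, $M_J$ is Hölder at $y_J^*$ with rate $1/\kappa$.*

*Then there are $L,\delta>0$ such that $\Psi(\nu)\neq\emptyset$ and*

$$d_H(\Psi(\mu),\Psi(\nu))\le L\,[d_K(\mu,\nu)]^{(2\kappa)^{-k}} \tag{2}$$

*whenever $d_K(\mu,\nu)<\delta$ and $(P_\nu)$ has a feasible point in $\operatorname{cl}V$. Under 4(a), such a point exists for all $\nu$ with $d_K(\mu,\nu)<\delta$.*

For $n=1$, condition 4(b) is void. Conditions 2 and 3 concern the single point $y_1^*$, and they follow from assumptions 3 and 4 of [9, Th. 2]. (The restriction $\kappa\ge1$ only excludes the case where the mapping $\sigma$ of [9] is constant.) The continuity of $F_1$ also follows from the assumptions of [9]. Indeed, an $r$-concave marginal either has a density or is a Dirac measure [3]. A Dirac marginal would make $F_1$ constant on a half-line starting at $y_1^*$, contrary to strong convexity.

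Thus Theorem 1 contains [9, Th. 2] and shows that the Slater condition is needed there only to keep $(P_\nu)$ feasible near $\Psi(\mu)$. Such feasibility is clearly necessary for (2).

Feasibility can also be enforced. About the perturbed constraints, the proof uses only (1) and the monotonicity and upper semicontinuity of $F_{\nu_j}$. Suppose that $d_K(\mu,\nu)\le\eta$ and that the levels in $(P_\nu)$ are lowered to $p_j-\eta$. Then $x^*$ is feasible and (1) holds with $\varepsilon=2\eta$. For small $\eta$, the resulting solution set is therefore within $L(2\eta)^{(2\kappa)^{-k}}$ of $\Psi(\mu)$.

To verify conditions 3 and 4(b) for linear-quadratic data, we use two known facts.

- *Hoffman's bound* [10]. If the system $Ew\le e$ is solvable, then the distance from any $w$ to its solution set is at most $C\|(Ew-e)^+\|$, where $C$ depends only on $E$.
- *Lipschitz continuity in quadratic programming* [11, Th. 4.2]. The solution set of a convex-quadratic program over a polytope is Hausdorff Lipschitz in the right-hand sides of the constraints, on the set of right-hand sides for which the program is feasible.

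**Corollary 2.** *Assume (BCA) and conditions 1 and 2 of Theorem 1. Let $g$ be convex-quadratic, the $h_j$ affine, $X$ polyhedral and $V$ an open box. Then the conclusion of Theorem 1 holds with rate $2^{-k}$.*

Example 6 shows that the rate in (2) cannot be improved. The dependence on $k$ is caused by vanishing multipliers, as the next statement shows. Its proof is also in the appendix.

**Proposition 3.** *Assume (BCA) and conditions 1, 2, 3 and 4(a) of Theorem 1. Suppose that some Lagrange multiplier vector for the constraints $f_j\le0$ vanishes at exactly $k_0$ indices of $I$. Then (2) holds with rate $(2\kappa)^{-(k_0+1)}$.*

## 3. Exact Rates for Linear-Quadratic Models

In this section $g$, $h_j$, $X$ and $V$ are as in Corollary 2. We study the modulus

$$\omega(\varepsilon):=\sup\{d_H(\Psi(\mu),\Psi(\nu))\mid d_K(\mu,\nu)\le\varepsilon\}.$$

**Theorem 4.** *In this setting, assume (BCA) and conditions 1, 2 and 4(a) of Theorem 1. Let $I\ne\emptyset$, and let $F_j$ have a Lipschitz gradient near $y_j^*$ for $j\in I$. Then there are $C>0$ and $\alpha\ge2^{-k}$ such that*

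$$C^{-1}\varepsilon^\alpha\le\omega(\varepsilon)\le C\varepsilon^\alpha\quad\text{for all small }\varepsilon>0,$$

*and*

$$\alpha\in\{1,\tfrac12\}\cup\Big\{2^{-q}\Big(1-\frac1{2N}\Big)\ \Big|\ q,N=1,2,\dots\Big\}. \tag{3}$$

*Conversely, every number in (3) is the rate $\alpha$ of such a program in which all $\mu_j$ are bivariate standard normal.*

In particular, for $k=1$ the rate $1/2$ of [9, Cor. 3] is either exact or can be replaced by $1$.

We first fix the notation for the proof. After a translation we may assume

$$x^*=0,\qquad g(x)=\langle c,x\rangle+\tfrac12\|Rx\|^2,\qquad h_j(x)=y_j^*+A_jx.$$

Near $0$, the set $X$ coincides with a cone $T=\{v\mid Bv\le0\}\supseteq X$. By Lemma 8 in the appendix, $A_Ix=0$ on $\Psi(\mu)$.

For $j\in I$ put $a_j:=\nabla f_j(0)=A_j^\top\nabla b_j(y_j^*)$. Since $\nabla b_j(y_j^*)\le0$, the inequality $A_jw\ge A_jv$ implies $\langle a_j,w\rangle\le\langle a_j,v\rangle$. There are $\rho_1,\rho_2>0$ such that, near $0$,

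$$\langle a_j,v\rangle+\rho_1\|A_jv\|^2\le f_j(v)\le\langle a_j,v\rangle+\rho_2\|A_jv\|^2. \tag{4}$$

By the Kuhn–Tucker conditions, $-c$ is a nonnegative combination of the rows of $B$ and the $a_j$, $j\in I$. Hence, for $t\ge0$,

$$w\in T,\ \ g(w)\le t,\ \ \langle a_j,w\rangle\le t\ (j\in I)\quad\Longrightarrow\quad\|Rw\|^2+|\langle c,w\rangle|\le Ct. \tag{5}$$

For $J\subseteq I_0\subseteq I$, let $P_J(v,\eta)$ be the set of all $w\in T$ with

$$A_Jw\ge A_Jv,\qquad\langle a_j,w\rangle\le-\eta\ \ (j\in I_0\setminus J),\qquad\langle a_j,w\rangle\le0\ \ (j\in I\setminus I_0).$$

The following lemma gives necessary conditions for perturbed solutions which do not involve $\nu$.

**Lemma 5.** *Under the assumptions of Theorem 4 there is $C_0$ with the following property. If $\varepsilon$ is small, $d_K(\mu,\nu)\le\varepsilon$ and $x\in\Psi(\nu)$, then there are $I_0\subseteq I$ and $u\in T$ with $A_Iu=A_Ix$ such that*

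- *(i) $\|u\|\le C_0\|A_Iu\|$, $\ \|u\|\le C_0\varepsilon^{2^{-k}}$ and $g(u)\le C_0\varepsilon$;*
- *(ii) $\|A_ju\|^2\le C_0\varepsilon$ and $\langle a_j,u\rangle\le C_0\varepsilon$ for $j\in I_0$;*
- *(iii) $\varepsilon+\|A_ju\|^2\le-C_0\langle a_j,u\rangle$ for $j\in I\setminus I_0$;*
- *(iv) $g\ge g(u)$ on $P_J(u,C_0\varepsilon)$ for all $J\subseteq I_0$.*

*Proof.* Corollary 2 gives $x\in X_V$ and $\|A_Ix\|\le C\varepsilon^{2^{-k}}$. The origin minimizes $g$ on $\{w\in X_V\mid A_Iw=0\}$, because the constraints outside $I$ are inactive near it. By [11], some minimizer $u$ of $g$ on $\{w\in X_V\mid A_Iw=A_Ix\}$ satisfies $\|u\|\le C\|A_Ix\|$. Points near $0$ satisfy the perturbed constraints outside $I$, so $u\in\Psi(\nu)$. Together with Lemma 8 this proves (i).

Let $D\ge\max\{2,2c_0/\rho_1\}$ be a constant to be fixed below. Among the $k+1$ intervals $(D^i,D^{i+1}]$, $0\le i\le k$, there is one, say $(\Theta,D\Theta]$, that contains none of the numbers $\|A_ju\|^2/\varepsilon$, $j\in I$. Put

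$$I_0:=\{j\in I\mid\|A_ju\|^2\le\Theta\varepsilon\},\qquad\eta:=\rho_1D\Theta\varepsilon.$$

By (1) and (4), $\langle a_j,u\rangle\le c_0\varepsilon-\rho_1\|A_ju\|^2$ for $j\in I$. This gives (ii). For $j\in I\setminus I_0$ it gives

$$\langle a_j,u\rangle\le-\tfrac12\rho_1\|A_ju\|^2\le-\eta/2,$$

and (iii) follows.

Suppose that $g(w)<g(u)$ for some $w\in P_J(u,\eta)$ with $J\subseteq I_0$. The midpoint $w'=(w+u)/2$ satisfies $g(w')<g(u)$ and

$$w'\in T,\qquad A_Jw'\ge A_Ju,\qquad\langle a_j,w'\rangle\le-\eta/4\quad(j\in I\setminus J). \tag{6}$$

By (5), $\|Rw'\|^2+|\langle c,w'\rangle|\le C\varepsilon$. Hoffman's bound yields a solution $w''$ of (6) with

$$Rw''=Rw',\qquad\langle c,w''\rangle=\langle c,w'\rangle,\qquad\|w''\|\le C(\sqrt{\Theta\varepsilon}+\eta),$$

where $C$ does not depend on $D$. For small $\varepsilon$ and $j\in I\setminus J$, (4) now gives

$$f_j(w'')\le(C'-\rho_1D/4)\,\Theta\varepsilon,$$

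again with $C'$ independent of $D$. Fix $D$ so large that the right-hand side is at most $-c_0\varepsilon$.

Then $w''$ is feasible for $(P_\nu)$. Indeed, the constraints in $I\setminus J$ hold by (1) and those in $J$ by monotonicity. The remaining ones hold because $w''$ is near $0$. As $g(w'')=g(w')<g(u)$, this is a contradiction. Thus (iv) holds for $C_0\ge\rho_1D^{k+1}$. □

We need three standard facts on semialgebraic sets [1, 15]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Semialgebraic multifunctions have semialgebraic selections. A bounded semialgebraic function of small $\varepsilon>0$ is the sum of a convergent Puiseux series with nonnegative exponents.

*Proof of Theorem 4.* The converse part is proved in Section 4. For the direct part, let $\omega_0(\varepsilon)$ be the supremum of $\|A_Iu\|$ over all $I_0\subseteq I$ and $u\in T$ satisfying (i)–(iv). This function is semialgebraic. By Lemma 5 and Proposition 10,

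$$\omega(\varepsilon)\le C(\varepsilon+\omega_0(\varepsilon)). \tag{7}$$

Suppose first that $\omega_0(\varepsilon)=O(\varepsilon)$. Choose $j\in I$ and a point $y$ such that $y\le h_j(x)$ fails for all $x\in\operatorname{cl}V$. Replace $\mu_j$ by $(1-\varepsilon)\mu_j+\varepsilon\delta_y$. Every perturbed solution then has $F_j(h_j(x))\ge p_j/(1-\varepsilon)$, so its distance from $\Psi(\mu)$ is at least $C^{-1}\varepsilon$. The assertion holds with $\alpha=1$.

Otherwise $\omega_0(\varepsilon)$ is of exact order $\varepsilon^\alpha$ for some $\alpha\in[2^{-k},1)$. For small $\varepsilon$ we may fix $I_0$ and a semialgebraic arc $u=u(\varepsilon)$ that satisfies (i)–(iv) and $\|A_Iu\|\ge\omega_0(\varepsilon)/2$. Then $\|u\|=O(\varepsilon^\alpha)$. Put $\gamma:=\max\{\alpha,1/2\}$ and $\eta:=C_0\varepsilon$.

*Step 1: a short companion of $u$.* Let $v$ be the solution of least norm of

$$v\in T,\quad Rv=Ru,\quad\langle c,v\rangle=\langle c,u\rangle,\quad A_{I_0}v=A_{I_0}u,\quad\langle a_j,v\rangle\le0\ \ (j\in I\setminus I_0). \tag{8}$$

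Since $u$ solves (8), we have $\|v\|\le\|u\|$. By (5), (ii) and Hoffman's bound, $\|v\|=O(\sqrt\varepsilon)$. Hence $\|v\|=O(\varepsilon^\gamma)$. Moreover, $g(v)=g(u)$ and $P_J(v,\cdot)=P_J(u,\cdot)$ for $J\subseteq I_0$.

*Step 2: dual arcs.* Fix $J\subseteq I_0$ and write

$$P_J(v,\eta)=\{w\mid E(w-v)\le e(v)-\eta\iota\}.$$

Here $E$ is a constant matrix, $e$ is linear, and $\iota$ is the indicator vector of the rows belonging to $I_0\setminus J$. By (ii) and (8), $\bar e:=e(v)+\eta\iota\ge0$. By semialgebraicity, one of the following two cases holds for all small $\varepsilon$.

*Case A: $P_J(v,\eta)=\emptyset$.* By Farkas' lemma, one of the finitely many generators $\lambda$ of the cone $\{\lambda\ge0\mid E^\top\lambda=0\}$ satisfies

$$0\le\langle\lambda,\bar e\rangle<2\eta\langle\lambda,\iota\rangle. \tag{9}$$

We may take $\lambda$ independent of $\varepsilon$.

*Case B: $P_J(v,\eta)\neq\emptyset$.* By (iv), $g$ is bounded below on this polyhedron, so it has a minimizer $z$ [6]. A corresponding multiplier satisfies

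$$\lambda\ge0,\qquad c+R^\top Rz+E^\top\lambda=0. \tag{10}$$

Any solution of the equation in (10) satisfies, for all $v$ and $w$,

$$g(w)-g(v)=-\langle\lambda,E(w-v)\rangle+\tfrac12\|R(w-z)\|^2-\tfrac12\|R(v-z)\|^2. \tag{11}$$

Taking $w=z$ and using complementarity and (iv), we obtain

$$\langle\lambda,\bar e\rangle+\tfrac12\|R(v-z)\|^2\le2\eta\langle\lambda,\iota\rangle. \tag{12}$$

We may fix one complementarity pattern for all small $\varepsilon$. The Kuhn–Tucker conditions then form a linear system in $(z,\lambda)$ whose right-hand side is affine in $(v,\eta)$. The right-hand sides for which it is solvable form a closed set, so it has a solution $(z^0,\lambda^0)$ at $(v,\eta)=0$. Let $(z,\lambda)$ be the solution nearest to $(z^0,\lambda^0)$. This arc is semialgebraic, and Hoffman's bound gives

$$(z,\lambda)=(z^0,\lambda^0)+O(\varepsilon^\gamma).$$

*Step 3: rounding the exponents.* Collect $\varepsilon$, $u$, $v$ and the pairs $(z,\lambda)$ of Case B, for all $J$, in one arc

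$$W(\varepsilon)=\sum_{\tau\ge0}\varepsilon^\tau W_\tau.$$

Its positive exponents are at least $\alpha$. Those of $v$, $\bar e$, $z$ and $\lambda$ are at least $\gamma$.

Choose the integer $q\ge0$ with $\beta:=2^q\alpha\in[1/2,1)$, and put

$$N:=\Big\lfloor\frac{1-\gamma}{1-\beta}\Big\rfloor\ge1.$$

Note that $N=1$ if $q=0$. Define $\chi(0):=0$ and

$$\chi(\tau):=1-\frac1{2N}\Big\lfloor\frac{1-\tau}{1-\beta}\Big\rfloor\quad(\gamma\le\tau\le1),\qquad\chi(\tau):=\tfrac12\chi(2\tau)\quad(\alpha\le\tau<\gamma).$$

The second range is nonempty only if $\gamma=1/2$. The function $\chi$ is nondecreasing, with $\chi(\gamma)=1/2$ and $\chi(1)=1$. Since $N(1-\beta)\le1/2$,

$$\chi(\alpha)=2^{-q}\Big(1-\frac1{2N}\Big)\le\alpha. \tag{13}$$

We shall use two further properties:

$$2\tau\ge\tau'\ \Longrightarrow\ 2\chi(\tau)\ge\chi(\tau')\qquad\text{for }\tau,\tau'\in[\alpha,1], \tag{14}$$

$$\tau+\tau'\ge1+\tau''\ \Longrightarrow\ \chi(\tau)+\chi(\tau')\ge1+\chi(\tau'')\qquad\text{for }\tau,\tau',\tau''\in\{0\}\cup[\gamma,1]. \tag{15}$$

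In (14), either $\tau\ge\gamma$ and $2\chi(\tau)\ge1$, or $2\chi(\tau)=\chi(2\tau)$. In (15) with $\tau''=0$, either $\{\tau,\tau'\}=\{0,1\}$ or both $\tau$ and $\tau'$ are at least $\gamma$. If $\tau''\ge\gamma$, then $\tau,\tau'\ge\gamma$, and (15) follows from $\lfloor s\rfloor+\lfloor t\rfloor\le\lfloor s+t\rfloor$.

For $\vartheta\in(0,1)$ define the finite sum

$$\tilde W(\varepsilon):=W_0+\sum_{0<\tau\le1}\vartheta^{1+\tau}\varepsilon^{\chi(\tau)}W_\tau.$$

A tilde will indicate evaluation at $\tilde W$. Let $\ell$ be an affine function, and let $\ell_\tau\varepsilon^\tau$ be the leading term of $\ell(W(\varepsilon))$. We call $\tau$ the order of $\ell$, and set $\tau=\infty$ if $\ell(W)\equiv0$. Since $\chi$ is nondecreasing,

$$\ell(\tilde W)=\begin{cases}\ell_0+o(1)&\text{if }\tau=0,\\ \vartheta^{1+\tau}\varepsilon^{\chi(\tau)}(\ell_\tau+o(1))&\text{if }0<\tau\le1,\\0&\text{if }\tau>1,\end{cases} \tag{16}$$

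where $o(1)\to0$ as $\vartheta\to0$, uniformly in $\varepsilon\le1$.

Only finitely many affine functions are involved. For small $\vartheta$, the new arc therefore still satisfies $\tilde u\in T$, (8), (10), $\tilde{\bar e}\ge0$ and $\langle a_j,\tilde u\rangle\le C_0\varepsilon$ for $j\in I_0$. Also, $\tilde u\to0$ as $\varepsilon\to0$.

*Step 4: the rounded arc satisfies the nonlinear conditions.* Let $j\in I\setminus I_0$. By (iii), $-\langle a_j,u\rangle$ is positive and has an order $\tau'\le1$. Every component of $A_ju$ has an order $\tau$ with $2\tau\ge\tau'$. From (14), (16) and $2(1+\tau)\ge1+(1+\tau')$ we get

$$\|A_j\tilde u\|^2\le-C\vartheta\langle a_j,\tilde u\rangle,$$

with $C$ independent of $\vartheta$. Fix $\vartheta$ so small that also $\rho_2C\vartheta\le1$. Then (4) gives $f_j(\tilde u)\le0$ for small $\varepsilon$.

For $j\in I_0$, the components of $A_ju=A_jv$ have order at least $\gamma$. Hence $\|A_j\tilde u\|^2=O(\varepsilon)$ and $f_j(\tilde u)\le C\varepsilon$.

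We claim that for a sufficiently large constant $C_1$,

$$g\ge g(\tilde u)\quad\text{on }P_J(\tilde u,C_1\varepsilon)\quad\text{for all }J\subseteq I_0. \tag{17}$$

By (8), we may replace $\tilde u$ by $\tilde v$ in this claim.

In Case A, (9) and (16) give $\langle\lambda,\tilde{\bar e}\rangle=O(\varepsilon)$, while $\langle\lambda,\iota\rangle>0$. A point $w\in P_J(\tilde v,C_1\varepsilon)$ would satisfy

$$0=\langle\lambda,E(w-\tilde v)\rangle\le\langle\lambda,\tilde{\bar e}\rangle-C_1\varepsilon\langle\lambda,\iota\rangle.$$

This is impossible for large $C_1$, so the set is empty.

In Case B, the left-hand side of (12) is a sum of nonnegative products $\ell\ell'$ of affine functions. Let $\tau$, $\tau'$ and $\tau''$ be the orders of $\ell$, $\ell'$ and $\langle\lambda,\iota\rangle$. They lie in $\{0\}\cup[\gamma,\infty]$, and (12) implies $\tau+\tau'\ge1+\tau''$. If $\tau>1$ or $\tau'>1$, the product vanishes at $\tilde W$. Otherwise $\tau''\le1$, and by (15) and (16) the product at $\tilde W$ is at most $C\varepsilon\langle\tilde\lambda,\iota\rangle$. Summing, we find

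$$\langle\tilde\lambda,\tilde{\bar e}\rangle+\tfrac12\|R(\tilde v-\tilde z)\|^2\le C_1\varepsilon\langle\tilde\lambda,\iota\rangle.$$

Every $w\in P_J(\tilde v,C_1\varepsilon)$ satisfies $E(w-\tilde v)\le\tilde{\bar e}-C_1\varepsilon\iota$. Applying (11) to $(\tilde v,\tilde z,\tilde\lambda)$ now proves (17).

*Step 5: realization by measures.* Let $\varepsilon'=C_2\varepsilon$ with a large constant $C_2$, and put

$$\nu_j:=(1-\varepsilon')\mu_j+\varepsilon'\delta_{h_j(\tilde u)}\quad(j\in I_0),\qquad\nu_j:=\mu_j\quad(j\notin I_0).$$

Then $d_K(\mu,\nu)\le\varepsilon'$. For $j\in I_0$,

$$F_{\nu_j}(h_j(\tilde u))\ge(1-\varepsilon')(p_j-C\varepsilon)+\varepsilon'\ge p_j.$$

By Step 4, and since $\tilde u\in T$ is near $0$, the point $\tilde u$ is feasible for $(P_\nu)$.

Let $w$ be any feasible point, and put $J:=\{j\in I_0\mid A_jw\ge A_j\tilde u\}$. For $j\in I_0\setminus J$ we have $F_j(h_j(w))\ge p_j/(1-\varepsilon')$. If $C_2$ is large, this gives $\langle a_j,w\rangle\le f_j(w)\le-C_1\varepsilon$. For $j\in I\setminus I_0$ we have $\langle a_j,w\rangle\le f_j(w)\le0$. Thus $w\in P_J(\tilde u,C_1\varepsilon)$, and (17) shows that $\tilde u\in\Psi(\nu)$.

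Some component of $A_Iu$ has order $\alpha$, and $A_I$ vanishes on $\Psi(\mu)$. By (16),

$$\omega(C_2\varepsilon)\ge C^{-1}\varepsilon^{\chi(\alpha)}.$$

Comparison with (7) gives $\chi(\alpha)\ge\alpha$. Hence equality holds in (13). This proves both (3) and the two-sided estimate. □

## 4. Illustration of the Stability Results

In this section all $\mu_j$ are bivariate standard normal and all levels equal $1/4$. The assumptions of Sections 2 and 3 on the distributions then hold by [9, Props. 8 and 14]. With $\Phi$ denoting the univariate standard normal distribution function, put

$$\Gamma(u,t):=F_j(u+t,-t)=\tfrac14+(\Phi(u+t)-\Phi(t))\Phi(-t)-(\Phi(t)-\tfrac12)^2.$$

There is $c_1\in(0,1)$ such that

$$c_1u-t^2\le\Gamma(u,t)-\tfrac14\le u-c_1t^2\qquad(u,t\in[0,1]). \tag{18}$$

Below, $\theta>0$ is a small constant with $\theta^2<c_1$, and $V\supseteq X$.

**Example 6** (sharpness of Theorem 1). Given $n$ and $\kappa\ge1$, consider

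$$\min\{u_0\mid u_0,u_j,t_j\in[0,1],\ \ u_j^\kappa\le t_j,\ \ \Gamma(u_{j-1},t_j)\ge\tfrac14\ \ (j=1,\dots,n)\}.$$

By (18), $\Psi(\mu)=\{0\}$, so $k=n$. A Slater point is given by $u_0=1$, $t_j=\theta\sqrt{u_{j-1}}$ and $u_j=t_j^{1/\kappa}$.

We show that $\sigma:=\sigma_I$ has rate $1/\kappa$ on its entire domain. This also covers every $\sigma_J$, by taking $y_j=(0,-1)$ for $j\notin J$.

For $y_j=(\alpha_j,-\beta_j)$, the constraints defining $M_I(y)$ are $u_{j-1}+t_j\ge\alpha_j$ and $t_j\le\beta_j$. We may assume $\beta_j\le1$. If $\sigma(y)$ is nonempty, it has a componentwise largest element $\bar x(y)$, namely

$$\bar u_0=(\alpha_1-\beta_1)^+,\qquad\bar t_j=\beta_j,\qquad\bar u_j=\beta_j^{1/\kappa}.$$

Let $y,y'$ be in the domain with $\|y-y'\|_\infty\le1$, and put $\eta:=2\|y-y'\|_\infty^{1/\kappa}$. Then $\|\bar x(y)-\bar x(y')\|_\infty\le\eta$. For $x\in\sigma(y)$ define $x'$ by

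$$u_0'=\bar u_0(y'),\qquad u_j'=\min\{u_j+2\eta,\bar u_j(y')\},\qquad t_j'=\min\{t_j+2\kappa\eta,\bar t_j(y')\}.$$

Each coordinate changes by an amount in $[-\eta,2\kappa\eta]$. We have $(u_j')^\kappa\le t_j'$, because $u\mapsto u^\kappa$ is $\kappa$-Lipschitz on $[0,1]$. In the sum $u_{j-1}'+t_j'$, either both terms equal those of $\bar x(y')$, or one of them has grown by at least $2\eta$. In both cases the sum is at least $\alpha_j'$. So $x'\in\sigma(y')$, and the assumptions of Theorem 1 hold.

Now shift the mean of $\mu_1$ to $(-\varepsilon,0)$, so that $d_K(\mu,\nu)\le\varepsilon$. The first constraint becomes $\Gamma(u_0+\varepsilon,t_1)\ge1/4$. The point

$$u_0=0,\qquad t_1=\theta\sqrt\varepsilon,\qquad u_j=t_j^{1/\kappa},\qquad t_{j+1}=\theta\sqrt{u_j}$$

is feasible by (18), and it is optimal because $u_0=0$. Its coordinate $u_n$ is a positive multiple of $\varepsilon^{(2\kappa)^{-n}}$. Hence the rate in (2) is optimal, even within the family of normal distributions.

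For $n=\kappa=1$, this example realizes $\alpha=1/2$ in Theorem 4. The value $\alpha=1$ is realized by $\min\{x\mid F_1(x,x)\ge1/4\}$, where the solution equals the optimal value and the latter obeys a Lipschitz estimate [9, Th. 1]. The next example supplies the remaining rates.

**Example 7** (the rate $2^{-q}(1-\frac1{2N})$). Let $q,N\ge1$. We minimize

$$g=z+\sum_{i=1}^{N-1}\big[(v_i+w_{i+1})^2+(t_i+w_i)^2\big]$$

over variables $z,v_i,t_i,w_i,u_0,\dots,u_q\in[0,1]$, subject to $u_0\le w_1$, $u_0\le t_i$ $(i<N)$, and

$$\Gamma(z,w_i)\ge\tfrac14\ \ (i\le N),\qquad\Gamma(v_i,t_i)\ge\tfrac14\ \ (i<N),\qquad\Gamma(u_{l-1},u_l)\ge\tfrac14\ \ (1\le l\le q).$$

By (18), $\Psi(\mu)=\{0\}$. A Slater point is $z=v_i=1$, $w_i=t_i=u_0=\theta$, $u_l=\theta\sqrt{u_{l-1}}$.

*Upper estimate.* Let $d_K(\mu,\nu)\le\varepsilon$ and $x\in\Psi(\nu)$. By Lemma 8, $g(x)\le C\varepsilon$. With (18), this gives

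$$z,v_i,t_i,w_i\le C\sqrt\varepsilon,\qquad c_1u_l^2\le u_{l-1}+\varepsilon.$$

It suffices to show $u_0\le C\varepsilon^{1-1/(2N)}$. Let $C_1$ be a large constant. We may assume $u_0\ge4C_1\varepsilon$.

For a fixed $i<N$, replace $t_i$ by $t_i/2$, and replace $v_i,u_0,\dots,u_q$ by $C_1\varepsilon$. The new point lies in $X$. By (18), the affected chance constraints hold with margin $\varepsilon$, so the point is feasible for $(P_\nu)$. Optimality of $x$ yields

$$u_0w_i\le t_iw_i\le2C_1\varepsilon w_{i+1}+C_1^2\varepsilon^2.$$

Starting from $w_1\ge u_0$, induction gives $w_{i+1}\ge w_i\,u_0/(4C_1\varepsilon)\ge w_i$. Therefore

$$u_0^N\le(4C_1\varepsilon)^{N-1}w_N\le C\varepsilon^{N-1/2}.$$

*Lower estimate.* Define $x$ by

$$z=v_i=0,\qquad w_i=\theta\varepsilon^{1-i/(2N)},\qquad t_i=u_0=w_1,\qquad u_l=\theta\sqrt{u_{l-1}}.$$

In the first two groups of chance constraints, replace $\mu_j$ by $(1-\varepsilon)\mu_j+\varepsilon\delta_{h_j(x)}$. For small $\theta$, the point $x$ is feasible and $g(x)<\varepsilon/4$.

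Suppose that a feasible $x'$ has $g(x')<g(x)$. Each modified constraint requires either $h_j(x')\ge h_j(x)$ or $F_j(h_j(x'))\ge1/(4(1-\varepsilon))$. Since $z'<\varepsilon/4$, it follows from (18) that $w_i'\ge w_i-z'$ for all $i$. It also follows that, for each $i<N$, either $t_i-t_i'\le v_i'$ or $v_i'\ge\varepsilon/4$. Convexity of $g$ gives

$$g(x')-g(x)\ge(1-6Nw_N)z'+2\sum_{i<N}\big[w_{i+1}v_i'-(t_i+w_i)(t_i-t_i')\big].$$

For small $\varepsilon$ and $\theta\le1/8$, every bracket is nonnegative. In the first alternative this follows from $t_i+w_i\le w_{i+1}$. In the second it follows from

$$(t_i+w_i)t_i\le2w_iw_1=2\theta\varepsilon w_{i+1}.$$

This contradicts $g(x')<g(x)$, so $x\in\Psi(\nu)$. Its coordinate $u_q$ is a positive multiple of $\varepsilon^{2^{-q}(1-1/(2N))}$. This completes the proof of Theorem 4.

## 5. Appendix

Throughout, the assumptions of Theorem 1 are in force, $\varepsilon>0$ is small, and $d_K(\mu,\nu)\le\varepsilon$. Constants depend only on the original data and on $V$.

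Let $\Psi_V(\nu)$ be the solution set of $(P_\nu)$ with $X$ replaced by $X_V$. Distribution functions are upper semicontinuous, so $\Psi_V(\nu)\ne\emptyset$ whenever $(P_\nu)$ has a feasible point in $\operatorname{cl}V$. The set

$$G:=\{x\in X_V\mid F_j(h_j(x))\ge p_j/2\ \ \forall j\}$$

is convex and compact, and it contains $\Psi(\mu)$ and $\Psi_V(\nu)$. By continuity of $F_j$, the convex functions $f_j$ are finite near $G$. Let $\Lambda>0$ be a Lipschitz constant for the $f_j$ on a neighbourhood of $G$ and for $g$ on $\operatorname{cl}V$.

As $X_V$ is bounded, we may assume that the Hölder estimates in conditions 3 and 4(b) hold with one constant $L>0$ for all $y$ with $M_J(y)\neq\emptyset$. They hold trivially for $J=\emptyset$. Put

$$\Delta_J(x):=\varepsilon+\|h_J(x)-y_J^*\|^{1/\kappa},\qquad\Delta_\emptyset(x):=\varepsilon.$$

**Lemma 8.** *There is $\rho>0$ such that*

$$f_j\big(\tfrac12(x+x^*)\big)\le\tfrac12f_j(x)-\rho\|h_j(x)-y_j^*\|^2\qquad(x\in G,\ j\in I). \tag{19}$$

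*In particular, $h_I=y_I^*$ on $\Psi(\mu)$. Under 4(a), the set $\Psi_V(\nu)$ is nonempty, and each $x\in\Psi_V(\nu)$ satisfies $g(x)\le\varphi(\mu)+C\varepsilon$ and lies within $C\varepsilon$ of a point of $X_V$ that is feasible for $(P)$.*

*Proof.* Put $e:=h_j(x)-y_j^*$. Since $h_j(G)$ is bounded, there is $\tau\in(0,1/2]$, independent of $x$, such that $y_j^*+\tau e$ lies in the ball of condition 2. The function

$$\psi(t):=b_j(y_j^*+te)-(t/\tau)\,b_j(y_j^*+\tau e)$$

is finite and convex on $[0,1]$ and vanishes at $0$ and $\tau$. Hence $\psi(1)\ge0$. Strong convexity gives $\psi(\tau/2)\le-2\rho\|e\|^2$ with $\rho>0$ independent of $x$.

The point $1/2$ is a convex combination of $\tau/2$ and $1$ with weight at most $1/2$ on $1$. Thus $\psi(1/2)\le\psi(1)/2-\rho\|e\|^2$, that is,

$$b_j(y_j^*+e/2)\le\tfrac12f_j(x)-\rho\|e\|^2.$$

Concavity of $h_j$ and monotonicity of $b_j$ give (19). For $x\in\Psi(\mu)$, both values of $f_j$ in (19) vanish, so $h_j(x)=y_j^*$.

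Under 4(a), we may move $\hat x$ towards $x^*$ and assume that $\hat x\in X_V$ and $f_j(\hat x)\le-\gamma<0$ for all $j$. Put $t:=c_0\varepsilon/\gamma$. By (1), the point $(1-t)x^*+t\hat x$ is feasible for $(P_\nu)$. For $x\in\Psi_V(\nu)$, the point $(1-t)x+t\hat x$ is feasible for $(P)$. The remaining assertions follow. □

The next proposition is the induction step: control of some blocks $h_j(x)$ gives control of one more.

**Proposition 9.** *There are $C,\delta_0>0$ such that for all $x\in\Psi_V(\nu)$ and $J\subsetneq I$ with $\Delta_J(x)\le\delta_0$,*

$$\min_{j\in I\setminus J}\|h_j(x)-y_j^*\|^2\le C\Delta_J(x).$$

*Proof.* Write $y:=h_J(x)$, $\Delta:=\Delta_J(x)$ and $S:=\sigma_J(y_J^*)$. We construct $w\in X_V$ within $C\Delta$ of $(x+x^*)/2$ that has one of the following properties:

- (A) $f_j(w)\le0$ for $j\in J$, and $g(w)\le\varphi(\mu)$.
- (B) $w\in M_J(y)$ and $g(w)<g(x)$.

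*Case 1. $x^*\in S$.* If $x\in\sigma_J(y)$, choose $x'\in S$ with $\|x'-x\|\le L\Delta$. Then $w=(x'+x^*)/2$ belongs to $S$ and satisfies (A). If $x\notin\sigma_J(y)$, choose $x'\in\sigma_J(y)$ with $\|x'-x^*\|\le L\Delta$. Then $g(x')<g(x)$, and $w=(x+x')/2$ satisfies (B).

*Case 2. $x^*\notin S$.* Fix $u\in S$, depending only on $J$. Since $x^*\in M_J(y_J^*)$, we have $\gamma:=\varphi(\mu)-g(u)>0$.

*Case 2.1. Condition 4(a) holds, or $g(x)\le\varphi(\mu)$.* There is $x'\in X_V$ with

$$\|x'-x\|\le C\Delta,\qquad f_j(x')\le0\ \ (j\in J),\qquad g(x')\le\varphi(\mu)+C\Delta.$$

Under 4(a) this follows from Lemma 8. Otherwise 4(b) holds, and we take the point of $M_J(y_J^*)$ nearest to $x$. With $t:=C\Delta/\gamma$, the point $w=(1-t)(x'+x^*)/2+tu$ satisfies (A).

*Case 2.2. Condition 4(a) fails and $g(x)>\varphi(\mu)$.* By 4(b), there are $x',u'\in M_J(y)$ within $L\Delta$ of $x^*$ and $u$, respectively. For small $\Delta$,

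$$g(x')\le g(x)+\Lambda L\Delta,\qquad g(u')\le g(x)-\gamma/2.$$

With $t:=2\Lambda L\Delta/\gamma$, the point $w=(1-t)(x+x')/2+tu'$ satisfies (B).

In all cases, (1), (19) and the Lipschitz property give

$$f_j(w)\le C\Delta-\rho\|h_j(x)-y_j^*\|^2\quad(j\in I),\qquad f_j(w)\le C\Delta+\tfrac12f_j(x^*)\quad(j\notin I).$$

Suppose that $\rho\|h_j(x)-y_j^*\|^2>(C+c_0)\Delta$ for all $j\in I\setminus J$. If $\delta_0$ is small, it follows that $f_j(w)<-c_0\varepsilon$ for all $j\notin J$.

Under (A), $w$ is then a solution of $(P)$ at which a constraint from $I$ is inactive. This contradicts the definition of $I$. Under (B), $w$ is feasible for $(P_\nu)$ by (1) and the monotonicity of $F_{\nu_j}$. This contradicts $x\in\Psi_V(\nu)$. □

Once all blocks in $I$ are controlled, the remaining constraints cause no further loss.

**Proposition 10.** *There are $C,\delta_0>0$ with the following property. If $\Psi_V(\nu)\neq\emptyset$ and $\Delta_I(x)\le\Delta\le\delta_0$ for all $x\in\Psi_V(\nu)$, then*

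$$\Psi(\nu)=\Psi_V(\nu)\quad\text{and}\quad d_H(\Psi(\mu),\Psi(\nu))\le C\Delta.$$

*Proof.* Let $S:=\sigma_I(y_I^*)$. The constraints outside $I$ are inactive near $x^*$. So $x^*$ is a local, and hence a global, minimizer of $g$ on $M_I(y_I^*)$. By Lemma 8,

$$\Psi(\mu)=\{u\in S\mid f_j(u)\le0\ \ (j\notin I)\}.$$

Choose $\gamma>0$ with $f_j(x^*)\le-\gamma$ for $j\notin I$, and put $t:=(c_0+\Lambda L)\Delta/\gamma$. Let $x\in\Psi_V(\nu)$ and $y:=h_I(x)$.

For $u\in\Psi(\mu)$, choose $u'\in\sigma_I(y)$ within $L\Delta$ of $(1-t)u+tx^*\in S$. For $j\notin I$,

$$f_j(u')\le-t\gamma+\Lambda L\Delta\le-c_0\varepsilon.$$

Hence $u'$ is feasible for $(P_\nu)$. Since $x\in M_I(y)$, we have $g(u')\le g(x)$. It follows that $u'\in\Psi_V(\nu)$ and $x\in\sigma_I(y)$. Moreover, $\|u'-u\|\le C\Delta$.

Conversely, choose $x'\in S$ within $L\Delta$ of $x$. Then $f_j(x')\le t\gamma$ for $j\notin I$, so $(1-t)x'+tx^*\in\Psi(\mu)$. This point is within $C\Delta$ of $x$. We have shown that $d_H(\Psi(\mu),\Psi_V(\nu))\le C\Delta$.

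It remains to remove the localization. The closed convex sets

$$Z(s):=\{x\in X\mid g(x)\le\varphi(\mu)+s,\ \ f_j(x)\le s\ \ \forall j\}$$

decrease to $\Psi(\mu)$ as $s\downarrow0$. They lie in $V$ for small $s$. Otherwise each of them would meet the compact boundary of $V$, and so would $\Psi(\mu)$.

Any feasible point of $(P_\nu)$ that is at least as good as the points of $\Psi_V(\nu)$ belongs to $Z(C\Delta)$, and hence to $V$. Therefore $\Psi(\nu)=\Psi_V(\nu)$. □

*Proof of Theorem 1.* The case $d_K(\mu,\nu)=0$ is trivial, so let $\varepsilon:=d_K(\mu,\nu)>0$. Take $x\in\Psi_V(\nu)$. If $J\subsetneq I$ and $\Delta_J(x)$ is small, Proposition 9 provides $j\in I\setminus J$ with

$$\Delta_{J\cup\{j\}}(x)\le\Delta_J(x)+(C\Delta_J(x))^{1/(2\kappa)}\le C'\Delta_J(x)^{1/(2\kappa)}.$$

Starting from $\Delta_\emptyset(x)=\varepsilon$, we arrive after $k$ steps at $\Delta_I(x)\le C\varepsilon^{(2\kappa)^{-k}}$. The order in which the indices are added may depend on $x$ and $\nu$, but the constants do not. Proposition 10 now yields (2). The last assertion of the theorem is contained in Lemma 8. □

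*Proof of Proposition 3.* The multipliers $\lambda_j$ vanish for $j\notin I$, and $g+\sum_{j\in I}\lambda_jf_j\ge\varphi(\mu)$ on $G$ [12, Sect. 28]. Evaluate this inequality at $(x+x^*)/2$ for $x\in\Psi_V(\nu)$. By (1) and Lemma 8,

$$\rho\sum_{j\in I}\lambda_j\|h_j(x)-y_j^*\|^2\le C\varepsilon.$$

Thus $\Delta_J(x)\le C\varepsilon^{1/(2\kappa)}$ for $J=\{j\mid\lambda_j>0\}$. Starting the induction at this set leaves $k_0$ steps. □
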